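# How skewed may a structured trust region be? A sharp condition for convergence on partially separable functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured trust region algorithms keep one radius for each element of a partially separable function. Existing proofs that all limit points are critical either restrict the step or enlarge the radii by a gradient-dependent amount. We ask when such safeguards are needed.

Let the step be bounded by $\psi(\Delta_{\min})$, where $\Delta_{\min}$ is the smallest radius and $\psi(t)\ge t$ is nondecreasing. Suppose that the radii are updated by fixed factors and that accurate elements are expanded after successful steps. We prove that the gradients tend to zero on all problems that are bounded below, with bounded true and model Hessians, if and only if $\int_0\psi(t)\,dt/t<\infty$. If the integral diverges, as it does for unrestricted steps, there is a $C^\infty$ counterexample in three variables, with exact Hessians and exactly solved subproblems. In contrast, no safeguard is needed if the iterates are bounded and the objective has the Kurdyka–Łojasiewicz property. Both positive results extend to second order, given exact Lipschitz Hessians and suitable decrease conditions. We also show that gradient-dependent expansion does not exclude strict saddle limit points of $C^\infty$ functions.

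**Key words.** trust region algorithm, partial separability, global convergence, Dini condition, Kurdyka–Łojasiewicz inequality

## 1. Introduction.

A function on $\mathbb R^n$ is **partially separable** if

$$f(x)=\sum_{i=1}^p f_i(x),$$

where each **element function** $f_i$ depends only on the projection of $x$ onto a small subspace. A structured trust region algorithm gives each element its own radius, so that one badly modeled element need not shorten the whole step. The idea is due to Conn, Gould, Sartenaer and Toint [3], and it is used in recent software [7].

The radii may differ by many orders of magnitude. The algorithm can then take a long step while barely moving along the gradient. This defeats the classical passage from $\liminf\|g_k\|=0$ to $\lim\|g_k\|=0$, where $g_k$ is the gradient at the $k$th iterate.

Earlier work removes the difficulty by changing the algorithm. In [3] the required model decrease grows with the length of the step, and Shahabuddin [12] works with shorter steps. In [11], our starting point, the step is left free and the radii are enlarged by a gradient-dependent amount. To our knowledge, no example shows that any of these safeguards is necessary, and it is not known how much skew the unmodified algorithm tolerates.

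We measure the skew by a bound $\|s_k\|_\infty\le\psi(\Delta_{\min,k})$ on the step. The classical theory of uniformly equivalent norms [4] corresponds to $\psi(t)=Ct$, and the unmodified structured algorithm to $\psi\equiv\infty$. For fixed update factors with expansion and bounded Hessians, the dividing line turns out to be the Dini condition

$$\int_0\frac{\psi(t)}{t}\,dt<\infty$$

(Theorems 3.4 and 4.1). For example, $\psi(t)=(\log 1/t)^{-b}$ near zero is safe exactly when $b>1$. So the step may be exponentially longer than the smallest radius, although some limit on its length is needed.

The failure cannot occur along bounded iterates of a real analytic or semialgebraic objective. For these, all limit points are critical without any safeguard (Theorem 3.6). With exact Lipschitz Hessians and accurate enough steps, they are all second order critical (Theorem 5.3). For the gradient-dependent algorithm, [11] obtains only one such limit point. Theorem 5.4 shows that this cannot be extended to all limit points for general $C^\infty$ functions.

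With a single radius, Rieussec and Bastin [10] show that contraction after failure, together with a lower bound on the radius by the smallest past gradient, gives $g_k\to0$. Our smallest radius obeys the same lower bound, so the counterexample is due to the shape of the region. Yuan's example of nonconvergence [13] has a different cause, namely a zero acceptance threshold. The analysis of analytic objectives by Absil, Mahony and Andrews [1] compares the decrease with the length of the step, which is not possible here. We borrow the use of geometric growth of the radius near noncritical points from the second order theory in [4, §6.6].

Section 2 describes the algorithm. Sections 3 and 4 treat first order convergence and its failure, and Section 5 treats second order convergence.

## 2. The algorithm.

Unmarked norms are Euclidean. Let $P_i$ be the orthogonal projection onto the range space of $f_i$, so that $f_i(x)=f_i(P_ix)$. The range spaces span $\mathbb R^n$ but need not be coordinate subspaces. With symmetric matrices $B_{i,k}=P_iB_{i,k}P_i$, the models at $x_k$ are

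$$m_{i,k}(s)=\nabla f_i(x_k)^Ts+\tfrac12s^TB_{i,k}s,\qquad m_k=\sum_i m_{i,k}.$$

**Assumption 2.1.** *Each $f_i$ is twice continuously differentiable, and $\{f(x_k)\}$ is bounded below. There is a constant $\chi$ such that, for all $i$ and $k$, $\|B_{i,k}\|\le\chi$ and $\|\nabla^2f_i(x)\|\le\chi$ whenever $\|x-x_k\|\le1$.*

For $C^2$ elements and bounded iterates, only the bound on $B_{i,k}$ is a restriction. The values $f(x_k)$ will be nonincreasing, and we write $f_*$ for their limit.

**The trust region structure.** The elemental radii are $\Delta_{i,k}$. We abbreviate $\Delta_{\min,k}=\min_i\Delta_{i,k}$ to $\Delta_k$.

DEFINITION 2.2. *A* **gauge** *is a nondecreasing function $\psi:(0,\infty)\to(0,\infty]$ with $\psi(t)\ge t$. Put*

$$\Psi(t):=\int_0^t\psi(v)\,\frac{dv}{v}.$$

*The gauge is* **Dini** *if $\Psi(t)<\infty$ for some $t>0$.*

The subproblem is

$$(SP)\qquad \min m_k(s)\quad\text{subject to}\quad \|P_is\|_\infty\le\Delta_{i,k}\ \ (i=1,\dots,p),\qquad \|s\|_\infty\le\psi(\Delta_k).$$

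Its feasible set contains the ball $\|s\|\le\Delta_k$. For $\psi\equiv\infty$ and coordinate subspaces, it is the subproblem of [11].

**Separation criterion.** For a step $s_k$, put $\delta f_{i,k}=f_i(x_k)-f_i(x_k+s_k)$ and $\delta m_{i,k}=-m_{i,k}(s_k)$. Let $\delta f_k$ and $\delta m_k$ be their sums over $i$, and let $r_k=\delta f_k/\delta m_k$.

We use the parallel criterion of [11], with $0<\mu_1\le\mu_2<1$. Set $\tau_k=2$ if $r_k\ge\mu_2$, $\tau_k=0$ if $r_k<\mu_1$, and $\tau_k=1$ otherwise. Set

$$\tau^1_{i,k}=\begin{cases}2&\text{if }\ \delta m_{i,k}-\delta f_{i,k}\le(1-\mu_2)\,\delta m_k/p,\\ 0&\text{if }\ \delta m_{i,k}-\delta f_{i,k}>(1-\mu_1)\,\delta m_k/p,\\ 1&\text{otherwise,}\end{cases}$$

and $\tau_{i,k}=\tau_k+\tau^1_{i,k}$. An iteration is *successful* if $r_k\ge\mu_1$. Summing over $i$ shows that in an unsuccessful iteration some element has $\tau_{i,k}=0$.

**Assumption 2.3.** *There are constants $0<\gamma_1\le\gamma_2<1$ such that:*

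*(a) $\Delta_{i,k+1}\ge\gamma_1\Delta_{i,k}$ always, and $\Delta_{i,k+1}\ge\Delta_{i,k}$ if $\tau_{i,k}\ge2$;*

*(b) in an unsuccessful iteration no radius increases, and $\Delta_{i,k+1}\le\gamma_2\Delta_{i,k}$ if $\tau_{i,k}=0$.*

We call the update **expansive** if there are $\theta>1$ and $\bar\Delta>0$ such that $\Delta_{i,k+1}\ge\min(\theta\Delta_{i,k},\bar\Delta)$ whenever $\tau_{i,k}\ge3$. We call it **plain** if

$$\Delta_{i,k+1}=\theta_{\tau_{i,k}}\Delta_{i,k},\qquad 0<\theta_0\le\theta_1\le\theta_2=1<\theta_3\le\theta_4,\quad\theta_0<1.$$

A plain update satisfies Assumption 2.3 and is expansive.

Assumption 2.3 also permits the *gradient expansion* of [11]. After each successful iteration, this raises every $\Delta_{i,k+1}$, if necessary, to

$$\frac{\|P_ig_{k+1}\|_\infty}{\|g_k\|_\infty}\,\Delta_{i^*,k}. \tag{2.1}$$

Here $i^*$ has the smallest radius among the elements with $\|P_ig_k\|_\infty=\|g_k\|_\infty$.

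**Sufficient decrease condition.** For a fixed $\kappa>0$ we require only

$$\delta m_k\ge\kappa\|g_k\|\min(\|g_k\|,\Delta_k). \tag{2.2}$$

Since the model Hessians are bounded, (2.2) holds for the Cauchy step in the ball of radius $\Delta_k$, and hence for exact solutions of $(SP)$. It also follows from the coordinatewise condition (2.3) of [11].

2.4. **The structured algorithm.** *Given $x_0$ and positive radii, iteration $k$ is as follows.*

1. *Stop if $g_k=0$. Otherwise find a feasible step $s_k$ for $(SP)$ that satisfies (2.2).*
2. *Set $x_{k+1}=x_k+s_k$ if $r_k\ge\mu_1$, and $x_{k+1}=x_k$ otherwise.*
3. *Update the radii in accordance with Assumption 2.3.*

Throughout, Assumption 2.1 holds and we consider runs that do not stop.

## 3. First order convergence.

Put $\alpha_k:=\min(1,\|g_k\|)$. There is a constant $L$ such that

$$|\delta f_{i,k}-\delta m_{i,k}|\le L\Delta_{i,k}^2\quad\text{if }\Delta_{i,k}\le n^{-1/2}, \tag{3.1}$$

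$$\alpha_{k+1}\le\alpha_k+L\psi(\Delta_k). \tag{3.2}$$

The first inequality is Taylor's theorem applied to the displacement $P_is_k$. The second follows from the Hessian bound if $\|s_k\|\le1$, and from $\alpha_{k+1}\le1$ otherwise.

LEMMA 3.1. *There is $c\in(0,1]$ such that $\Delta_k\le c\alpha_k$ implies $\Delta_{k+1}\ge\Delta_k$. If also the update is expansive and the iteration is successful, then $\Delta_{k+1}\ge\theta\Delta_k$.*

*Proof.* Put $\theta=1$ if the update is not expansive, and take $c\le\bar\Delta/\theta$ if it is. An element with $\Delta_{i,k}>\theta\Delta_k/\gamma_1$ has $\Delta_{i,k+1}>\theta\Delta_k$.

Consider any other element. For small $c$, (3.1) applies to it, and (2.2) gives $\delta m_k\ge\kappa\alpha_k\Delta_k$. Hence

$$\frac{|\delta f_{i,k}-\delta m_{i,k}|}{\delta m_k}\le\frac{L\theta^2}{\kappa\gamma_1^2}\,\frac{\Delta_k}{\alpha_k}\le\frac{1-\mu_2}{p}$$

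if $c$ is small enough. Thus $\tau_{i,k}\ge2$, and $\tau_{i,k}\ge3$ if the iteration is successful. Both assertions follow. □

LEMMA 3.2. *There is $c_1>0$ such that $\Delta_k\ge c_1\min_{j\le k}\alpha_j$ for all $k$. Infinitely many iterations are successful.*

*Proof.* By Lemma 3.1, either $\Delta_{k+1}\ge\Delta_k$ or $\Delta_{k+1}>\gamma_1c\alpha_k$. So $c_1=\min(\Delta_0,\gamma_1c)$ works.

If all late iterations were unsuccessful, $\alpha_k$ would be eventually constant and positive, and $\Delta_k$ would be bounded away from zero. But each such iteration multiplies the product of the radii by at most $\gamma_2$, a contradiction. □

Every iterate is therefore the starting point of a successful iteration. It suffices to prove limits along these iterations.

The next lemma bounds the smallest radius in terms of the *current* gradient. It replaces the linear bound that [11] enforces through (2.1).

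LEMMA 3.3. *If the update is expansive, there is $K\ge1$ such that, with $\beta=e/\gamma_1$,*

$$\alpha_k\le K\,\Psi(\beta\Delta_k)\quad\text{for all }k.$$

*Proof.* Since $\psi$ is nondecreasing,

$$\Psi(bt)\ge\Psi(t)+\psi(t)\log b\qquad(b>1). \tag{3.3}$$

Take $K\ge\max(1/c+L,\ L/\log\theta)$, large enough for the claim to hold at $k=0$. Suppose that it holds at $k$.

If $\Delta_k>c\alpha_k$, then (3.2), (3.3) and $\Delta_{k+1}\ge\gamma_1\Delta_k$ give

$$\alpha_{k+1}\le(1/c+L)\,\psi(\Delta_k)\le K\Psi(e\Delta_k)\le K\Psi(\beta\Delta_{k+1}).$$

If $\Delta_k\le c\alpha_k$ and the iteration is unsuccessful, then $\alpha_{k+1}=\alpha_k$ and $\Delta_{k+1}\ge\Delta_k$.

If $\Delta_k\le c\alpha_k$ and the iteration is successful, then $\Delta_{k+1}\ge\theta\Delta_k$, and so

$$\alpha_{k+1}\le K\Psi(\beta\Delta_k)+L\psi(\Delta_k)\le K\Psi(\beta\theta\Delta_k)\le K\Psi(\beta\Delta_{k+1}).\qquad\square$$

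THEOREM 3.4. *If the update is expansive and $\psi$ is Dini, then $g_k\to0$. More precisely, for $0<\epsilon\le1$ let $D(\epsilon):=\inf\{t>0:K\Psi(\beta t)\ge\epsilon\}$. Then $D(\epsilon)>0$, and at most*

$$\frac{f(x_0)-f_*}{\mu_1\kappa\,\epsilon\,D(\epsilon)}$$

*successful iterations have $\|g_k\|\ge\epsilon$.*

*Proof.* The Dini condition gives $\Psi(t)\to0$ as $t\to0$, so $D(\epsilon)>0$. Also $D(\epsilon)\le\epsilon$, because $\Psi(t)\ge t$. If $\alpha_k\ge\epsilon$, Lemma 3.3 gives $\Delta_k\ge D(\epsilon)$. By (2.2), a successful iteration then reduces $f$ by at least $\mu_1\kappa\epsilon D(\epsilon)$. □

**Objectives that need no safeguard.** We now drop all conditions on $\psi$, and we no longer require expansion.

The function $f$ has the *Kurdyka–Łojasiewicz property* at $\bar x$ if

$$\varphi'(f(x)-f(\bar x))\,\|\nabla f(x)\|\ge1$$

for all $x$ near $\bar x$ with $f(x)>f(\bar x)$. Here $\varphi$ is some continuous concave function with $\varphi(0)=0$, continuously differentiable with $\varphi'>0$ to the right of zero. Real analytic functions and $C^1$ semialgebraic functions have this property everywhere [6, 8].

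**Assumption 3.5.** *The iterates are bounded, and $f$ has the Kurdyka–Łojasiewicz property at their limit points.*

The set $\Omega$ of limit points is then compact, and $f=f_*$ on it. By [2, Lemma 6], there are $\epsilon_0>0$ and a single $\varphi$ for which the inequality holds whenever $\operatorname{dist}(x,\Omega)\le\epsilon_0$ and $0<f(x)-f_*\le\epsilon_0$. We may take $\epsilon_0\le\gamma_1n^{-1/2}$.

Put $\omega(t):=\min(t/\varphi(t),\,t^{2/3})$. By concavity, $\omega$ is nondecreasing and $\varphi'(t)\le\varphi(t)/t$. Hence, for the same $x$,

$$\|\nabla f(x)\|\ge\omega(f(x)-f_*),\qquad\text{where }\ \omega(t)/t\to\infty\ \text{ as }t\to0. \tag{3.4}$$

Let $t_k:=f(x_k)-f_*$, which is positive by Lemma 3.2. Fix $k_0$ so that $t_k\le\epsilon_0$ and $\operatorname{dist}(x_k,\Omega)\le\epsilon_0/2$ for $k\ge k_0$.

THEOREM 3.6. *Under Assumption 3.5, $g_k\to0$ for every gauge, including $\psi\equiv\infty$.*

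*Proof.* For $k_0\le j\le k$ we have $\alpha_j\ge\omega(t_j)\ge\omega(t_k)$. Lemma 3.2 therefore gives $c_2\in(0,1]$ with $\Delta_k\ge c_2\omega(t_k)$ for all $k\ge k_0$. At a successful iteration $k\ge k_0$,

$$t_k\ge\delta f_k\ge\mu_1\kappa c_2\,\|g_k\|\,\omega(t_k).$$

Since $t_k/\omega(t_k)\to0$, the result follows. □

## 4. Failure of first order convergence.

We show that the Dini condition in Theorem 3.4 cannot be weakened.

THEOREM 4.1. *Let $\psi$ be any gauge that is not Dini, and fix $\mu_1$, $\mu_2$ and a plain update. There are starting data and a function*

$$f(u,y,z)=f_1(u,z)+f_2(u,y)+f_3(y,z)$$

*with the following properties. The elements are $C^\infty$, their derivatives of each order at least two are bounded, and $f$ has compact level sets. With exact Hessians and global solutions of $(SP)$, the iterates are uniquely determined and have a limit point $x_*$ with $\|\nabla f(x_*)\|\ge1$.*

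The variable $y$ will shuttle between $0$ and a constant $M$. At each end, rejected steps make the first radius very small. This nearly freezes $u$, so $y$ can cross a zone where $\partial f/\partial u\approx1$ with almost no decrease in $f$. Divergence of the integral lets the crossing finish before the radius recovers. The variable $z$ separates each crossing from the next.

**Fixed ingredients.** Write $\theta=\theta_4$. If $\psi\not\equiv\infty$, choose $t_0\in(0,1]$ with $\bar\sigma:=\psi(t_0)<\infty$. If $\psi\equiv\infty$, put $t_0=\bar\sigma=1$.

Choose a smooth $G$ with compact support that vanishes on $(-\infty,0]$, is positive on $(0,1)$, is convex on $(-\infty,\frac14]$, and equals $1-t$ on $[\frac13,2]$. Set

$$H(y):=-\int_0^yG(t/M)\,dt.$$

All derivatives of $H$ vanish at $0$, and $H\le0$ on $[0,M]$. On $[M/3,2M]$ we have $H(y)=H(M)+(y-M)^2/(2M)$.

LEMMA 4.2. *The following holds for all large $M\ge20\max(1,\bar\sigma)$. If $0<y\le M$ and $0<\sigma\le\bar\sigma$, then $q(s)=H'(y)s+\frac12H''(y)s^2$ has the unique minimizer $s=\min(\sigma,M-y)$ on $[-\sigma,\sigma]$, and*

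$$H(y)-H(y+s)\ge-\mu_2\,q(s).$$

*Proof.* If $y\le M/5$, then $H'(y)<0$ and $H''(y)\le0$, so $s=\sigma$. Moreover $H'''\le0$ on $[y,y+\sigma]$, so the actual decrease is at least the predicted one.

If $M/5\le y\le M/3$, then $-H'(y)$ is bounded below by a positive constant independent of $M$, while $H''=O(M^{-1})$ and $H'''=O(M^{-2})$. Thus $s=\sigma$ for large $M$, and the ratio of the two decreases tends uniformly to one.

If $y\ge M/3$, the model $q$ is exact on $[0,\sigma]$ and has its minimum at $M-y$. □

Fix such an $M$, and choose three more smooth functions.

- The function $a$ satisfies $a(M-y)=a(y)$, is supported in $[0.4M,0.6M]$, and equals $1$ on $[0.45M,0.55M]$.
- The function $\xi$ has compact support, and $\xi(u)=u$ on $[-1,1]$.
- The function $W\ge0$ vanishes on $[-1,\,M+1+\theta^2/(\theta-1)]$ and equals $t^2$ for large $|t|$.

*Proof of Theorem 4.1.* We start from

$$f_1=\tfrac12u^2,\qquad f_2=\xi(u)a(y),\qquad f_3=W(y)+W(z),$$

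with $x_0=0$ and radii $1,M,M$. We perturb $f_1$ and $f_3$ in stages $j=1,2,\dots$. Below, $\Delta^{(i)}$ denotes the current radius of element $i$.

At the start of stage $j$ the following will hold.

- The iterate is $X_j=(0,y_j,z_j)$ with $y_j\in\{0,M\}$, and $\Delta^{(2)},\Delta^{(3)}\ge M$.
- For some $\ell>0$, all other points evaluated so far have $z<z_j-\ell$, and all earlier perturbations are constant on $\{z\ge z_j-\ell\}$.

The new perturbations will vanish at $X_j$ and on $\{z\le z_j-\ell\}$, so they do not alter any earlier iteration. By reflecting $y$ and translating $z$, we may describe the stage with $X_j=0$.

**Choice of the perturbations.** We choose five constants, in the order $w,\eta,\bar d,d_0,\nu$.

First let $w=\min(2^{-j},t_0/\theta)$. Take a smooth $T$ that is $0$ for $z\le-\ell$ and $1$ for $z\ge-\ell/2$. Take a smooth $S$ that is $0$ for $z\le w/4$ and $1$ for $z\ge w/2$. Choose $0<\eta\le2^{-j}$ so that

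$$E_b(y,z):=\eta\,T(z)\big[(1-S(z-b))H(y)+S(z-b)H(M)\big]$$

has $C^j$ norm at most $2^{-j}$ for every real $b$.

Next choose $\bar d>0$ with $\theta\bar d/(\theta-1)\le w$. We also require $\bar d/\eta$ to be smaller than a constant that depends only on the fixed ingredients. This is used in (d) and (e) below.

For an integer $J\ge1$ put

$$d_0=\theta_0^J\Delta^{(1)},\qquad d_l=\theta^ld_0,\qquad\zeta_l=d_0+\dots+d_{l-1}.$$

Take $J$ so large that $d_2\le\bar d$ and

$$\sum_{l\ge1,\ d_l\le\bar d}\psi(d_l)\ge M. \tag{4.1}$$

This is possible because the sum is at least $(\log\theta)^{-1}\int_{d_0}^{\bar d/\theta}\psi(t)\,dt/t$, and $\psi$ is not Dini.

Let $N$ be the first index with $d_N\ge w$. Then $N\ge3$ and $d_N\le t_0$. Put $\rho=\min(3/2,1/\theta_0)\,d_0$, so that $\zeta_1<\rho<\zeta_2$. Choose a smooth $\Phi(z)$ with $\Phi(\rho)=1$ and

$$\Phi(z)=\begin{cases}0&\text{for }z\le-\ell,\\ -z+z^2/(2\rho)&\text{near }0,\\ -z&\text{near each of }\zeta_1,\dots,\zeta_N,\\ -\zeta_{N+1}&\text{for }z\ge\zeta_N+w/2.\end{cases}$$

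Choose a smooth $h(y,z)$ with compact support in $\{-\ell<z<\rho\}$ such that

$$h=\tfrac12y^2\ \text{ near }(0,0),\qquad h=\frac{4(1-\mu_2)d_1}{M^2}\,(y^2-My)\ \text{ near }(0,\zeta_1).$$

Finally choose $0<\nu\le2^{-j}$ so that $\nu\Phi$ and $\nu h$ have $C^j$ norms at most $2^{-j}$. Add $\nu\Phi$ to $f_1$, and add $E_{\zeta_N}+\nu h$ to $f_3$.

**The iterations of the stage.** We show that there are $J$ rejected steps, followed by successful steps $l=0,\dots,N$. Step $l$ has $\Delta^{(1)}=d_l$ and moves $z$ from $\zeta_l$ to $\zeta_{l+1}$.

In each successful step we will have $r_k\ge\mu_2$ and $\delta f_{1,k}\ge\delta m_{1,k}$. Therefore $\Delta^{(1)}$ is multiplied by $\theta$ and no radius decreases. The constraints in step $l$ are

$$|s_u|,|s_z|\le d_l,\qquad |s_y|\le\min(\psi(d_l),\Delta^{(2)},\Delta^{(3)}).$$

If $\psi\not\equiv\infty$, the last bound is $\psi(d_l)\le\bar\sigma$.

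(a) *The rejections and step $0$.* The model at $X_j$ is

$$\tfrac12s_u^2+\tfrac12\nu s_y^2+\nu\big(-s_z+s_z^2/(2\rho)\big).$$

While $\Delta^{(1)}\ge\rho$, its minimizer is $(0,0,\rho)$. At this trial point $f_1$ increases, whereas $f_2$, $f_3$ and their models are unchanged. So the step is rejected, $\Delta^{(1)}$ is multiplied by $\theta_0$, and the other radii are kept.

After $J$ rejections, $\Delta^{(1)}=d_0<\rho$. The step is then $(0,0,d_0)$, and its actual decrease $\nu d_0$ exceeds the predicted one.

(b) *Step $1$.* At $(0,0,\zeta_1)$ the model is separable. Its minimizer has $s_u=0$, $s_y=\min(\psi(d_1),M/2)$ and $s_z=d_1$. The predicted decrease is at most $(2-\mu_2)\nu d_1$. The actual decrease is $\nu d_1-\eta H(s_y)\ge\nu d_1$. Hence $r_k\ge1/(2-\mu_2)\ge\mu_2$.

(c) *Steps $2,\dots,N$.* Near the current point,

$$f=\tfrac12u^2+u\,a(y)+\eta H(y)-\nu z+\text{const}.$$

The same expression gives the value at the trial point. For $l=N$ this uses $y=M$, which is verified below. Thus $s_z=d_l$, and $f_1$ is modeled exactly. It remains to find $(s_u,s_y)$, to check the ratio, and to check that $|u|\le w$, so that $\xi(u)=u$.

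(d) *The case $\psi\not\equiv\infty$.* Write $\sigma=\psi(d_l)$. We show by induction that $s_y=\min(\sigma,M-y)$. Given this for the earlier steps, (4.1) implies that $y=M$ whenever $d_l>\bar d$.

Suppose $y\notin[M/3,2M/3]$. Then $a$ vanishes near $y$ and on $[y,y+\sigma]$, and the model is separable. The component $s_u$ is the projection of $-u$ onto $[-d_l,d_l]$. Lemma 4.2 gives $s_y$ and $r_k\ge\mu_2$.

Suppose $y\in[M/3,2M/3]$. Then $d_l\le\bar d$, so $|u|\le\zeta_l\le\bar d/(\theta-1)$ and $|s_u|\le\bar d$. Let $C$ denote constants depending only on the fixed ingredients. Throughout the feasible box,

$$\frac{\partial m_k}{\partial s_y}=\eta\,\frac{y+s_y-M}{M}+ua'(y)+ua''(y)s_y+a'(y)s_u\le-\frac\eta4+C\bar d\le-\frac\eta8 .$$

Hence $s_y=\sigma$, and $s_u$ is unique by strict convexity in that variable. Comparison with the step $(0,\sigma,d_l)$ gives $\delta m_k\ge\eta\sigma/8$. Only $u\,a(y)$ is modeled inexactly, and its error is at most $C\bar d\sigma$. Therefore $r_k\ge1-8C\bar d/\eta\ge\mu_2$.

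Steps with $d_l\le\bar d$ leave $|u|\le\theta\bar d/(\theta-1)\le w$, and later steps do not increase $|u|$. Since $s_y\le M/20$, some iterate has $a(y)=1$.

(e) *The case $\psi\equiv\infty$.* Step 1 reaches $y=M/2$, where $a$ is locally equal to $1$. Step 2 has $s_u=-d_2$ and $s_y=M/2$. Its predicted decrease is at least $\eta M/8$, and its model error is $d_2\le\bar d$. So $r_k\ge\mu_2$. From then on $y=M$, the models are exact, and $s_u$ is the projection of $-u$ onto $[-d_l,d_l]$.

**Conclusion.** In both cases $y=M$ before step $N$. That step resets $u$ to zero, since $d_N\ge w\ge|u|$. The stage ends at $X_{j+1}=(0,M,\zeta_{N+1})$, and the two starting conditions hold again with $\ell=w/2$.

Stage $j$ advances $z$ by at most $2^{-j}\theta^2/(\theta-1)$, so the run stays where $W$ vanishes. The series of perturbations converges in every $C^r$ norm. Hence the elements have the stated regularity, and $f$ is coercive.

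Each stage contains an iterate with $\partial f/\partial u=1+u\ge1-2^{-j}$. Any limit point of these iterates serves as $x_*$. □

The proof does not depend on $p$. It extends to any $n>3$ by adding elements $\frac12x_i^2$, started at zero with radius $M$. Combining Theorems 3.4 and 4.1 gives the threshold.

COROLLARY 4.3. *For any plain update, Algorithm 2.4 gives $g_k\to0$ on all problems satisfying Assumption 2.1 if and only if $\psi$ is Dini.*

## 5. Second order convergence.

Let $\lambda_k^-:=\max(0,-\lambda_{\min}(\nabla^2f(x_k)))$. The algorithm now stops only if both $g_k$ and $\lambda_k^-$ vanish.

**Assumption 5.1.** *$B_{i,k}=\nabla^2f_i(x_k)$. The Hessians $\nabla^2f_i$ are Lipschitz on the balls $\|x-x_k\|\le1$, with a common constant. In addition to (2.2), the steps satisfy*

$$\delta m_k\ge\kappa\lambda_k^-\Delta_k^2. \tag{5.1}$$

Redefine $\alpha_k:=\min(1,\max(\|g_k\|,\lambda_k^-))$. After increasing $L$, inequality (3.2) remains true, and

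$$|\delta f_{i,k}-\delta m_{i,k}|\le L\Delta_{i,k}^3\quad\text{if }\Delta_{i,k}\le n^{-1/2}. \tag{5.2}$$

Lemma 3.1 also remains true. If $\alpha_k\le\|g_k\|$, its proof is unchanged. Otherwise $\alpha_k\le\lambda_k^-$, and (5.1) and (5.2) bound the ratio in that proof by $L\theta^3\Delta_k/(\kappa\gamma_1^3\alpha_k)$.

Lemmas 3.2 and 3.3 use only Lemma 3.1, (3.2) and the update rule. They therefore hold for the new $\alpha_k$, and so does the proof of Theorem 3.6.

THEOREM 5.2. *Under Assumption 5.1, if the update is expansive and $\psi$ is Dini, then $g_k\to0$ and $\lambda_k^-\to0$.*

*Proof.* If $\alpha_k\ge\epsilon$, then $\Delta_k\ge D(\epsilon)$ by Lemma 3.3. By (2.2) or (5.1), a successful iteration then reduces $f$ by at least $\mu_1\kappa\epsilon D(\epsilon)^2$. This can happen only finitely often. □

For the next result we require a fraction of the best decrease in the inscribed ball:

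$$\delta m_k\ge\kappa\max_{\|s\|\le\Delta_k}(-m_k(s)). \tag{5.3}$$

This holds for exact solutions of $(SP)$. It can also be met by solving a spherical subproblem [9], without solving $(SP)$ globally.

THEOREM 5.3. *Suppose that Assumptions 3.5 and 5.1 and condition (5.3) hold. Then $g_k\to0$ and $\lambda_k^-\to0$, for every gauge and every update satisfying Assumption 2.3.*

*Proof.* We already know that $g_k\to0$. The main step is to find $c_3>0$ such that

$$k\ge k_0,\quad\Delta_{k+1}<\Delta_k\qquad\Longrightarrow\qquad\Delta_k^2\ge c_3\,\omega(t_k/2). \tag{5.4}$$

Since $\omega\le1$, we may assume that $\Delta_k\le\epsilon_0/2$.

Some element has $\Delta_{i,k+1}<\Delta_k$. It must have $\Delta_{i,k}<\Delta_k/\gamma_1$ and $\tau^1_{i,k}\le1$. The separation criterion and (5.2) give

$$(1-\mu_2)\,\delta m_k/p<L(\Delta_k/\gamma_1)^3.$$

By (5.3) and Taylor's theorem, there is therefore a constant $C_1$ such that

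$$f(x_k)-\min_{\|s\|\le\Delta_k}f(x_k+s)\le C_1\Delta_k^3. \tag{5.5}$$

We bound the left side from below by Ekeland's penalization argument [5]. Put $b=\frac12\omega(t_k/2)$, and let $\hat s$ minimize $f(x_k+s)+b\|s\|$ over $\|s\|\le\Delta_k$. Then

$$f(x_k)-f(x_k+\hat s)\ge b\|\hat s\|.$$

If $\|\hat s\|=\Delta_k$, this decrease is at least $b\Delta_k$. Otherwise $\|\nabla f(x_k+\hat s)\|\le b<\omega(t_k/2)$. The point $x_k+\hat s$ is within $\epsilon_0$ of $\Omega$, so (3.4) forces $f(x_k+\hat s)-f_*<t_k/2$. The decrease then exceeds $t_k/2$.

Thus $C_1\Delta_k^3\ge\min(b\Delta_k,\,t_k/2)$. Since $\omega(t)\le t^{2/3}$, this proves (5.4).

Now $\Delta_{k+1}\ge\gamma_1\Delta_k$, and $\omega(t_k/2)$ is nonincreasing. Induction with (5.4) gives $c_4>0$ such that $\Delta_k^2\ge c_4\,\omega(t_k/2)$ for all $k\ge k_0$. At a successful iteration, (5.1) yields

$$t_k\ge\mu_1\kappa c_4\,\lambda_k^-\,\omega(t_k/2).$$

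Since $t_k/\omega(t_k/2)\to0$, we conclude that $\lambda_k^-\to0$. □

Theorem 5.3 covers the gradient-dependent algorithm [11, Algorithm 2.17] when its steps satisfy (5.3). For such objectives and steps, the further eigenvalue-dependent expansion introduced in [11] is not needed. Our last result shows that it cannot simply be omitted for general smooth functions.

THEOREM 5.4. *Let $\psi\equiv\infty$, and let any plain update be followed by the gradient expansion (2.1). There are a function with the structure and regularity of Theorem 4.1, and starting data with $\Delta_{i,0}\ge\|g_0\|$, for which the following holds. With exact Hessians and any global solutions of $(SP)$, the iterates have a limit point $x_*$ with $\nabla f(x_*)=0$ and $\lambda_{\min}(\nabla^2f(x_*))\le-1$.*

*Proof.* We repeat the construction of Section 4 with $f_2=-\xi(u)^2a(y)$ and $N=3$. The function $\Phi$ is changed in two places. It equals $-z+(z-\zeta_3)^2/(2w)$ near $\zeta_3$, and it equals $-\zeta_3-w$ for $z\ge\zeta_3+w/2$.

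We require also that $\nu<\eta/2$ and $\nu\le d_1d_2$. The gradient at $X_j$ is $(0,0,-\nu)$, so we can further take $\nu$ small enough for (2.1) to be inactive on arrival there.

The rejections and steps 0 and 1 are as before. Indeed, at the starting points of these two steps $\|g_k\|_\infty=\nu$ and $i^*=1$. At their end points $\|P_1g_{k+1}\|_\infty=\nu$. So (2.1) does not affect $\Delta^{(1)}$.

Step 1 ends at $(0,M/2,\zeta_2)$. There,

$$\nabla f=(0,-\eta/2,-\nu),\qquad\partial^2f/\partial u^2=-1. \tag{5.6}$$

The expansion makes both $\Delta^{(2)}$ and $\Delta^{(3)}$ at least $\eta d_1/(2\nu)$.

Step 2 is $(\pm d_2,M/2,d_2)$. Its predicted decrease is at least $\eta M/8$ and its model error is $d_2^2$, so $r_k\ge\mu_2$. In this iteration $i^*\in\{2,3\}$, and the new gradient has $u$-component $\pm d_2$. Hence (2.1) gives

$$\Delta^{(1)}\ge\frac{d_2}{\eta/2}\cdot\frac{\eta d_1}{2\nu}\ge1.$$

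Step 3 is therefore the Newton step $(\mp d_2,0,w)$, and its ratio is at least one. The stage ends at $(0,M,\zeta_3+w)$ for either sign, and the starting conditions hold again with $\ell=w/2$.

Since $\eta,\nu\le2^{-j}$, any limit point of the iterates in (5.6) has the stated properties. □
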